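# Short proofs for reductions of prize-collecting Steiner tree problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rehfeldt and Koch solve the rooted prize-collecting Steiner tree problem by transforming it into a Steiner arborescence problem. The transformation depends on the choice of two fixed terminals, and they show that this choice affects neither the value of the LP relaxation nor its projection onto the edge variables. This article gives a short proof that exchanges both terminals at once. It uses no flows and no duality theorem: the new LP solution is obtained by minimizing a sum of squares over a box. Shorter proofs are also given for the walk-based and bound-based reduction tests of the same authors.

## 1 Introduction

An instance of the prize-collecting Steiner tree problem (PCSTP) consists of a connected undirected graph $G=(V,E)$, edge costs $c:E\to\mathbb{Q}_{>0}$, and prizes $p:V\to\mathbb{Q}_{\ge 0}$. One looks for a tree $S\subseteq G$ with the smallest value of

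$$C(S):=\sum_{e\in E(S)}c(e)+\sum_{v\in V\setminus V(S)}p(v).$$

The exact algorithm of Rehfeldt and Koch [9] (see also their later article [10]) shrinks the graph, fixes vertices that belong to all optimal solutions, and passes to a directed cut formulation. No statement of [9] is labelled a theorem. We take its main result to be Proposition 7, which says that the strength of this formulation does not depend on the two fixed terminals used to build it.

The result contains the theorem of Goemans and Myung [3, Theorem 9] that the bidirected cut relaxation for Steiner trees is independent of the root. The usual proof of that theorem obtains a unit flow between the old and the new root from the max-flow min-cut theorem and reverses it; see e.g. [4, Appendix D]. Vicari [13, Section 2], building on [1], gives root-free formulations, whose equivalence he derives from Gale's flow theorem. An analogous result is known in network coding [7]. The proof in [9] has two stages. It exchanges one terminal by deriving a contradiction from a violated cut, and the other by flow reversal, followed by a second examination of the cuts.

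The proof in Section 3 has one construction and one examination of the cuts. The only outside fact it needs is that a continuous function on a box attains its minimum. Its main device is borrowed: minimizing a convex function of vertex loads is classical in load balancing [5] and in the theory of graph orientations [2, Section 9]. The contribution here is to apply it to the change of root. Together with a suitable division of the cuts, this removes both the flow theory and the separate stage for the second terminal.

Section 2, which is independent of Section 3, treats the combinatorial reduction tests of [9] (Propositions 1, 2, 3, and 5 there). The remaining results of [9], among them those on complexity and on the unrooted formulation, are not considered. No result of [9] is used in any proof.

### 1.1 Preliminaries and notation

The vertices in $T_p:=\{v\in V\mid p(v)>0\}$ are called *potential terminals*, and $s:=|T_p|$. We write $d(v,w)$ for the shortest-path distance with respect to $c$. We write $\underline d(v,w)$ for the length of a shortest $(v,w)$-path with no potential terminal in its interior, or $\infty$ if there is no such path.

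For a vector $x$ and a set $M$ of its indices, $x(M):=\sum_{i\in M}x(i)$. Let $A$ contain the two arcs $(v,w)$ and $(w,v)$ for each $\{v,w\}\in E$. In a directed graph $D$, the arcs entering a vertex set $U$ form the set $\delta_D^-(U)$. Without a subscript, $\delta^-$ always refers to $(V,A)$. Finally, $[v\in U]$ equals $1$ if $v\in U$ and $0$ otherwise.

## 2 Reductions on the undirected graph

### 2.1 Reconnecting along walks

The distances below were introduced in [9] to extend the bottleneck distance of Uchoa [12]. Given $v,w\in V$, call the vertices of $T_p\cup\{v,w\}$ *marked*. A $(v,w)$-walk $W$ is *prize-constrained* if it repeats no marked vertex. For marked vertices $u,u'$ of $W$, with $u$ not after $u'$, let $W(u,u')$ be the subwalk between them and set

$$c_{pc}(W(u,u')):=c\big(E(W(u,u'))\big)-p\big(V(W(u,u'))\setminus\{u,u'\}\big).$$

With $W$ ranging over the prize-constrained $(v,w)$-walks, define

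$$d_{pc}(v,w):=\min_W\max_{u,u'}c_{pc}(W(u,u')),\qquad d^-_{pc}(v,w):=\min_W\max_{u'}c_{pc}(W(v,u')).$$

The proofs in [9] cut a walk where it meets the tree and then compare this piece with a longer one that has marked ends. The comparison disappears if one looks at marked vertices only.

**Proposition 1** ([9, Propositions 1 and 5]). *Let $v,w\in V$.*

1. *If $e=\{v,w\}\in E$ and $c(e)>d_{pc}(v,w)$, then no optimal solution contains $e$.*
2. *If $p(v)>d_{pc}^-(v,w)$, then no optimal solution contains $w$ without containing $v$.*

*Proof.* Let $S$ be a tree of the excluded kind, and let $W$ attain the distance in question. It suffices to find a connected subgraph $S'$ with $C(S')<C(S)$, since a spanning tree of $S'$ costs no more than $S'$.

(1) List the marked vertices of $W$ that lie in $S$, in their order on $W$. The list begins with $v$ and ends with $w$, so two consecutive entries $u,u'$ lie in different components of $S-e$. Then $S':=(S-e)\cup W(u,u')$ is connected, and every prize in the interior of $W(u,u')$ is newly collected. Hence $C(S')\le C(S)-c(e)+c_{pc}(W(u,u'))<C(S)$.

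(2) Let $u'$ be the first marked vertex of $W$ in $S$. Then $S':=S\cup W(v,u')$ is connected, and every prize before $u'$ is newly collected. Hence $C(S')\le C(S)-p(v)+c_{pc}(W(v,u'))<C(S)$. ∎

### 2.2 Passing tokens

Assume $T_p\neq\emptyset$, and let $H=(H_t)_{t\in T_p}$ be a partition of $V$ with $t\in H_t$ for all $t$. The *terminal-regions decompositions* of [9], which extend the Voronoi decompositions of [8, 11], are the partitions of this kind with connected parts. Connectivity will not be needed. Set

$$r_H^{pc}(t):=\min\Big\{p(t),\ \min_{u\notin H_t}d(t,u)\Big\},$$

and let $\rho_1\le\dots\le\rho_s$ be these numbers in sorted order. For $v\in V\setminus T_p$, let $\underline d_1(v)\le\dots\le\underline d_s(v)$ be the sorted distances $\underline d(v,t)$, $t\in T_p$.

The cases $k=2$ and $k=3$ of the next statement are Propositions 2 and 3 of [9]. There the case $k=2$ is proved by choosing two paths with the fewest crossings between regions and showing that they are edge-disjoint from a family of further paths. The paths below are edge-disjoint by construction.

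**Proposition 2.** *Let $S$ be an optimal solution and $v\in V(S)\setminus T_p$. Then $\deg_S(v)\ge2$, and for every $k$ with $1\le k\le\deg_S(v)$,*

$$C(S)\ \ge\ \sum_{j=1}^{k}\underline d_j(v)+\sum_{j=1}^{s-k}\rho_j .$$

*Proof.* A leaf without prize could be deleted, and a single vertex without prize is a worse solution than a single potential terminal. So all leaves of $S$ lie in $T_p$, and $\deg_S(v)\ge2$.

Root $S$ at $v$. Put a token on each $t\in T_p\cap V(S)$, and say that this token is *at home* while it is in $H_t$. Process the vertices from the leaves upwards. At each vertex other than $v$, move one of the tokens present to the parent. At $v$, which receives $\deg_S(v)$ tokens, select $k$ of them. In every choice give priority to a token that is at home; there is at most one at any vertex. All tokens not chosen stay where they are.

Let $\ell(t)$ be the distance travelled by the token of $t$, and set $\ell(t):=p(t)$ for $t\in T_p\setminus V(S)$. Each edge of $S$ is traversed by exactly one token, so $C(S)=\sum_{t\in T_p}\ell(t)$.

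No token passes through another potential terminal, because that terminal's own token has priority there. Thus $\ell(t)\ge\underline d(v,t)$ for the $k$ selected tokens. Every other token ends away from home, so the remaining $s-k$ potential terminals, whether in $S$ or not, satisfy $\ell(t)\ge r_H^{pc}(t)$. Summing gives the bound. ∎

## 3 Changing the root

In the *rooted* problem (RPCSTP), every feasible tree has to contain a given nonempty set $T_f\subseteq V$ of *fixed terminals*. The following construction from [9] turns it into a Steiner arborescence problem (SAP). It depends on an *anchor* $a\in T_f$ and a *root* $r\in T_f$, which may coincide. In [9] they are denoted by $t_p$ and $t_q$.

**Transformation 1** (RPCSTP to SAP).

**Input:** an RPCSTP $(V,E,T_f,c,p)$ and $a,r\in T_f$.

**Output:** a directed graph $D_a=(V',A_a)$ with costs $c'$, terminals $T'$, and root $r$.

1. Start from $(V,A)$, and give each arc the cost of its edge.
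2. For each $t\in T_p\setminus T_f$, add a vertex $t'$ and two *auxiliary arcs*: $(t,t')$ of cost $0$ and $(a,t')$ of cost $p(t)$.
3. Let $T'$ consist of $T_f$ and the added vertices.

The formulation *PrizeRCut* of [9] is Wong's directed cut formulation [14] for this instance, with additional edge variables $y$. We need only its relaxation.

**Formulation 1** (LP relaxation of PrizeRCut). Minimize $c'^{\,T}x$ over $x\in[0,1]^{A_a}$ and $y\in[0,1]^E$ subject to

$$x(\delta^-_{D_a}(U))\ge1\qquad\text{for all }U\subseteq V'\setminus\{r\}\text{ with }U\cap T'\neq\emptyset,\tag{1}$$

$$x((v,w))+x((w,v))=y(\{v,w\})\qquad\text{for all }\{v,w\}\in E.\tag{2}$$

Denote the feasible set by $R(a,r)$. A nonnegative vector on $A$ that satisfies (2) will be called an *orientation* of $y$. It is determined by one number in $[0,y(e)]$ for each edge $e$, so the orientations of $y$ form a nonempty compact box.

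**Theorem 3** ([9, Proposition 7]). *Let $a,r,\tilde a,\tilde r\in T_f$. For each $(x,y)\in R(a,r)$ there is a point $(\tilde x,y)\in R(\tilde a,\tilde r)$ of the same cost. Consequently,*

$$\operatorname{proj}_y R(a,r)=\operatorname{proj}_y R(\tilde a,\tilde r),$$

*and the two relaxations have the same optimal value.*

*Proof.* The consequences follow from the first assertion by symmetry. Let $(x,y)\in R(a,r)$. No auxiliary arc ends in $V$, so (1) gives

$$x(\delta^-(U))+[r\in U]\ \ge\ 1\qquad\text{for all }U\subseteq V\text{ with }U\cap T_f\ne\emptyset.\tag{3}$$

For an orientation $\tilde x$ of $y$ and $U\subseteq V$, define

$$h(U):=\big(\tilde x(\delta^-(U))+[\tilde r\in U]\big)-\big(x(\delta^-(U))+[r\in U]\big),$$

and write $h(v):=h(\{v\})$. Then $h(V)=0$. Moreover, $h(U)=\sum_{v\in U}h(v)$, since an edge $e$ inside $U$ contributes $y(e)-y(e)=0$ to this sum.

Choose $\tilde x$ to minimize $\sum_{v\in V}h(v)^2$, and let $P:=\{v\in V\mid h(v)>0\}$. Every arc $(u,v)\in\delta^-(P)$ has $\tilde x((u,v))=0$. Otherwise, moving a small $\varepsilon>0$ from $(u,v)$ to $(v,u)$ would change the sum of squares by $2\varepsilon\,(h(u)-h(v)+\varepsilon)<0$. By (3) and $\tilde r\in T_f$, it follows that

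$$\sum_{v\in P}h(v)=[\tilde r\in P]-\big(x(\delta^-(P))+[r\in P]\big)\le0 .$$

So $P$ is empty, and $h(V)=0$ forces $h$ to vanish identically.

Extend $\tilde x$ to $A_{\tilde a}$ by copying the auxiliary values: $\tilde x((t,t')):=x((t,t'))$ and $\tilde x((\tilde a,t')):=x((a,t'))$. The cost is unchanged, (2) holds, and $0\le\tilde x\le1$ because $y\le1$. To verify (1), let $U\subseteq V'\setminus\{\tilde r\}$ meet $T'$.

- If $U$ meets $T_f$, then $h(U\cap V)=0$ and (3) give $\tilde x(\delta^-(U\cap V))\ge1$. Thus the arcs of $A$ already satisfy the constraint.
- If not, then $U$ contains none of $a,\tilde a,r,\tilde r$. The auxiliary arcs entering $U$ carry the same total as before, and by $h(U\cap V)=0$ so do the arcs of $A$. Thus $\tilde x(\delta^-_{D_{\tilde a}}(U))=x(\delta^-_{D_a}(U))\ge1$. ∎

For $T_p\subseteq T_f$ there are no auxiliary arcs, and one obtains a proof of the Goemans–Myung theorem without flows. The quantity preserved at each vertex, its in-degree plus one unit at the root, is not new: it corresponds to the vertex variable in the root-free formulations of [3] and [13, Section 2.5]. The existence of an orientation with $h=0$ could also be deduced from the fractional version of Hakimi's theorem on prescribed in-degrees [6], or by flow reversal. The minimization above establishes it directly.

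## References

[1] D. Chakrabarty, N. R. Devanur, V. V. Vazirani. New geometry-inspired relaxations and algorithms for the metric Steiner tree problem. *Mathematical Programming* 130, 2011.

[2] A. Frank, K. Murota. Discrete decreasing minimization, Part I: Base-polyhedra with applications in network optimization. arXiv:1808.07600, 2018.

[3] M. X. Goemans, Y.-S. Myung. A catalog of Steiner tree formulations. *Networks* 23, 1993.

[4] M. X. Goemans, N. Olver, T. Rothvoß, R. Zenklusen. Matroids and integrality gaps for hypergraphic Steiner tree relaxations. *STOC*, 2012. arXiv:1111.7280.

[5] B. Hajek. Performance of global load balancing by local adjustment. *IEEE Transactions on Information Theory* 36(6), 1990.

[6] S. L. Hakimi. On the degrees of the vertices of a directed graph. *Journal of the Franklin Institute* 279, 1965.

[7] Z. Li, B. Li. Network coding in undirected networks. *Conference on Information Sciences and Systems*, 2004.

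[8] T. Polzin. *Algorithms for the Steiner Problem in Networks*. Dissertation, Universität des Saarlandes, 2003.

[9] D. Rehfeldt, T. Koch. Reduction-based exact solution of prize-collecting Steiner tree problems. ZIB Report 18-55, 2018. arXiv:1811.09068.

[10] D. Rehfeldt, T. Koch. On the exact solution of prize-collecting Steiner tree problems. *INFORMS Journal on Computing*, 2021. doi:10.1287/ijoc.2021.1087.

[11] D. Rehfeldt, T. Koch, S. J. Maher. Reduction techniques for the prize collecting Steiner tree problem and the maximum-weight connected subgraph problem. *Networks* 73, 2019.

[12] E. Uchoa. Reduction tests for the prize-collecting Steiner problem. *Operations Research Letters* 34, 2006.

[13] R. Vicari. Simplex based Steiner tree instances yield large integrality gaps for the bidirected cut relaxation. arXiv:2002.07912, 2020.

[14] R. T. Wong. A dual ascent approach for Steiner tree problems on a directed graph. *Mathematical Programming* 28, 1984.
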